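\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cash}{\mathrm{cash}}
\newcommand{\hd}{\mathrm{head}}
\newcommand{\Cash}{\mathtt{Cash}}
\newcommand{\Clock}{\mathtt{Clock}}
\newcommand{\MP}{\mathtt{MP}}
\newcommand{\RT}{\mathtt{RT}}
\DeclareMathOperator{\Cav}{Cav}
\DeclareMathOperator{\Vex}{Vex}

\title{Poorman-Bidding Games with Private Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
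In a bidding game, two players move a token through a weighted graph, and an auction in each round decides who moves. Under {\em poorman} bidding the winner pays a bank out of a finite budget. Avni, Henzinger, and Ibsen-Jensen showed that, with full information, a strongly-connected mean-payoff poorman game with budget ratio $r$ has the value of the random-turn game with bias $r$. We extend this equivalence to games in which both players receive private signals about the weights. We assume that the graph is strongly connected, that the weights are bounded, that budgets, bids, and moves are public, and that the signals take finitely many values and are not influenced by the play. The signals may be correlated in any way, across players and over time.

We show that the upper and lower values of the total weight over $T$ rounds are within $O(\sqrt{T\log T})$ of the value of a game without budgets, in which payments are charged at fixed rates. The constant does not depend on the signals. When the two players' signal sequences are independent of each other, the latter value is exactly that of a {\em clock game}: a random-turn game whose coin is a race between two exponential clocks, each of which its owner may correlate with what he knows. First-price and second-price auctions, which are equivalent under full information, lead to different races and can have different values. We deduce that the mean-payoff value exists when the signals consist of independent ergodic Markov chains and i.i.d.\ correlated pairs, and that for permanent independent secrets the average values converge to the Mertens--Zamir transform of the random-turn value.
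\end{abstract}

\section{Introduction}
Games on graphs describe an ongoing interaction in which today's decision changes tomorrow's options. A token travels along the edges of a graph and collects weights, which one player, Max, wants to be large and the other, Min, wants to be small. In a {\em bidding game} \cite{LLPU96,LLPSU99} each move is sold by auction. The players hold budgets, they submit sealed bids, and the higher bidder chooses the next edge. Under {\em Richman} bidding the price goes to the other player. Under {\em poorman} bidding, the subject of this paper, it leaves the game.

The basic parameter of a poorman game is Max's share $r$ of the total budget. Avni, Henzinger, and Ibsen-Jensen \cite{AHI18} determined what this share buys in the long run. In a strongly-connected game $\G$, the optimal mean payoff equals that of the {\em random-turn game} $\RT^r(\G)$, where there is no money and a coin gives each move to Max with probability $r$. They applied this to ongoing auctions for advertisement slots, and observed that the answer is the same whether the winner pays his own bid or the loser's.

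Their strategies, and the later ones that build on them, assume that both players know how much is at stake in every round. Bidders usually do not. Each has his own data, what he knows today may matter much later, and a bid may give it away. We ask what a budget buys in this situation, and what becomes of the equivalence with random-turn games.

\begin{example}
\label{ex:intro}
A website sells one slot for each visitor. A visitor is described by two independent fair bits. Showing Max's advertisement earns him $1$ if both bits are $1$, and $0$ otherwise. Let $r=\frac13$. If both bits are public, then Max obtains a third of the valuable visitors and the mean-payoff value is $\frac1{12}$. Now let Max see only the first bit and Min only the second. We show in Section~\ref{sec:application} that the value becomes $\frac{\sqrt2-1}{6}$ under first-price bidding and $\frac1{24}$ under second-price bidding. So the coin gives the wrong answer, and the pricing rule matters.\hfill\qed
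\end{example}

We study strongly-connected games with weights in $[0,1]$ in which, before each round, each player receives a private signal from a finite set. The weights may depend on the round and on all signals so far. The law of the signals is known to both players and is not influenced by the play, and it is otherwise arbitrary. Budgets, bids, and moves are public.

Our main result, Theorem~\ref{thm:main}, has two parts. The first removes the budgets. In the {\em cash game} that corresponds to $\G$, a player may bid any amount. Max's payoff goes down by $1-r$ for each unit that he pays and up by $r$ for each unit that Min pays. We prove that the $T$-round cash game has a value, and that in the poorman game each player can guarantee this value up to $C\sqrt{T\ln T}$. The constant $C$ depends only on $r$ and the number of vertices. In particular, long poorman games are nearly determined, uniformly over all laws of the signals. The two rates are fixed by the initial budgets and need no revision, whatever the players learn.

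The second part restores the coin, when the two signal sequences are independent of each other. A coin with bias $r$ can be produced by two exponential clocks with rates $r$ and $1-r$, by giving the move to the player whose clock rings first. In the {\em clock game} each player sets his own clock. He may use his private information to do so, provided that the clock has the prescribed distribution in the eyes of an observer who sees only the public history. Under any strategies, the winners form a sequence of independent tosses of the coin. What a player controls is how the tosses are correlated with his secrets. We prove that the first-price cash game has exactly the value of this game. For second-price bidding the clocks have {\em means} $r$ and $1-r$, and the move goes to the player whose clock runs longer. Without private information both races reduce to $\RT^r(\G)$.

The main difficulty is to bound the bids. With full information, the right bid at a vertex is proportional to its {\em strength} \cite{AHI18}, the difference between the best and the worst continuation, and there are finitely many strengths. With private information the continuations depend on beliefs, which depend on the strategies. We show that winning one bidding is still worth at most a constant, for all beliefs and all horizons (Lemmas~\ref{lem:span} and~\ref{lem:strength}). The proof couples two copies of the game, with one player in each copy ignoring all signals and bidding at random.

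For arbitrary signals the average payoff need not converge, which is why the main result concerns $T$ rounds. We then turn to two classes of signals for which it does converge. In the first, each player observes an ergodic Markov chain of his own and one side of an i.i.d.\ correlated pair, the three sources being independent. Here the infinite-duration game has a mean-payoff value, which both players can approach almost surely (Theorem~\ref{thm:markov}). In the second, each player learns one independent secret at the start. Here the average values converge to the solution of the Mertens--Zamir equations for the function $\MP(\RT^r(\cdot))$ (Theorem~\ref{thm:mz}).

\paragraph*{Related work}
With full information, equivalences with random-turn games are also known for Richman \cite{AHC19}, taxman \cite{AHZ19}, and all-pay bidding \cite{AJZ21}. Partial information entered bidding games on graphs with Avni, Jecker, and \v{Z}ikeli\'c \cite{AJZ23}. In their model the weights are known and the {\em budgets} are private, and they show that a value need not exist under pure strategies. For partial observation in mean-payoff games without bidding, see \cite{HPPR18}.

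Repeated auctions with artificial currency and private values are studied in mechanism design. Gorokh, Banerjee, and Iyer \cite{GBI21} and Lin et al.\ \cite{LHFBT25} bound what a bidder with i.i.d.\ values can secure against arbitrary competitors. Cs\'oka \cite{Cso26} studies maximin policies for this auction in which the bid is monotone in the randomized rank of the bidder's value. In our terms these worst-case problems have one vertex, one informed player, and no memory in the signals, and we claim nothing new about that case. The constraint on our clocks resembles the quotas of Jackson and Sonnenschein \cite{JS07}.

The closest predecessor of the clock game comes from finance. The market game of De Meyer and Moussa Saley \cite{DMS02} is, up to normalization, a first-price cash game with one vertex, $r=\frac12$, and one permanent secret. They represent a mixed bid as a monotone function of a uniform variable and eliminate the prices. De Meyer and Marino \cite{DM04} extend this to independent secrets on both sides. We borrow this use of ranks in Section~\ref{sec:clocks}. Their games have neither budgets nor a graph.

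Our handling of budgets combines the slush fund of \cite{LLPSU99,AHI18} with proportional bids as in \cite{AJZ21}, and its analysis is the betting proof of the law of large numbers \cite{SV01}. The recursive formula in Section~\ref{sec:finite} and the splitting argument in Section~\ref{sec:mz} come from the theory of repeated games with incomplete information \cite{AM95,MZ71,MSZ15}. Repeated matrix games in which each player observes his own Markov chain were solved by Gensbittel and Renault \cite{GR15}.

\section{Preliminaries}
A game $\G$ is played on a finite strongly-connected directed graph $\langle V,E\rangle$ with at least one edge. Loops and parallel edges are allowed. We write $\hd(e)$ for the vertex that an edge $e$ enters.

\paragraph{Signals and weights}
At the start of round $t\ge1$, Max privately observes a signal $s^1_t$ and Min privately observes a signal $s^2_t$. Each signal ranges over a finite set, which may depend on $t$. The whole sequence $(s^1_t,s^2_t)_{t\ge1}$ is drawn in advance from a law that is part of $\G$. We write $x_t=(s^1_1,\ldots,s^1_t)$ and $y_t=(s^2_1,\ldots,s^2_t)$. We call the signals {\em independent} if the sequence $(s^1_t)_t$ is independent of the sequence $(s^2_t)_t$. This puts no restriction on either sequence by itself.

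Taking edge $e$ in round $t$ has weight $w_t(e,x_t,y_t)\in[0,1]$. The players know the functions $w_t$, and they learn about the realized weights only through their signals and the public history. The {\em energy} $\En_T$ is the total weight of the first $T$ rounds.

\paragraph{Strategies and plays}
We fix an initial ratio $r\in(0,1)$, so that the budgets start at $B_1=r$ for Max and $B_2=1-r$ for Min. After seeing their signals, the players simultaneously submit nonnegative bids within their budgets. Both bids are announced and the higher one wins. Ties are broken by any fixed rule that depends only on the public history. The winner pays the bank a {\em price}, which is his own bid under the {\em first-price} rule and the other bid under the {\em second-price} rule. He then moves the token along an edge of his choice. The {\em public history} is the list of past bids and moves.

A strategy chooses bids and moves as measurable functions of the public history, the player's own signals so far, and a private random seed. Unless a rule is named, every statement below holds for each of the two pricing rules.

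\begin{definition}({\bf Values})
For an initial vertex $v$, the lower value $\val^-_T(\G,v,r)$ is $\sup\inf\Ex[\En_T]$ and the upper value $\val^+_T(\G,v,r)$ is $\inf\sup\Ex[\En_T]$, where the supremum is over Max's strategies and the infimum is over Min's.

A number $\mu$ is the {\em mean-payoff value} $\MP^r(\G)$ if the following holds for every initial vertex and every $\eta>0$. Max has a strategy under which $\liminf_T\En_T/T\ge\mu-\eta$ almost surely against every strategy of Min, and Min has a strategy under which $\limsup_T\En_T/T\le\mu+\eta$ almost surely against every strategy of Max.
\end{definition}

\paragraph{Random-turn games and clock games}
For a game with no signals and fixed weights, $\RT^r(\G)$ is the stochastic game in which each move is independently given to Max with probability $r$ and otherwise to Min \cite{PSSW07}. Its mean-payoff value $\MP(\RT^r(\G))$ is the limit of its $T$-round values divided by $T$.

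It is convenient to describe a clock by a uniformly distributed {\em rank}. Define
\begin{equation}
\label{eq:M}
M(u)=u^{(1-r)/r}\ \text{ for first price},\qquad M(u)=1-(1-u)^{r/(1-r)}\ \text{ for second price}.
\end{equation}

\begin{definition}({\bf Clock games})
Let $\G$ have independent signals. Its {\em clock game} has no budgets. In place of bids, Max and Min simultaneously announce ranks $u_1,u_2\in[0,1]$. Max moves if $u_2<M(u_1)$, and otherwise Min moves. A strategy is {\em legal} if, against every strategy of the opponent and in every round, the player's rank is uniformly distributed conditionally on the public history. If $\sup\inf\Ex[\En_T]$ and $\inf\sup\Ex[\En_T]$ over legal strategies coincide, we denote their value by $\Clock^r_T(\G,v)$.
\end{definition}

Under the first-price rule, the times $-\frac1r\ln u_1$ and $-\frac1{1-r}\ln u_2$ are exponential with rates $r$ and $1-r$, and the earlier one wins. Under the second-price rule, the times $-r\ln(1-u_1)$ and $-(1-r)\ln(1-u_2)$ are exponential with means $r$ and $1-r$, and the later one wins.

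Every announcement is a function of the earlier announcements and of one player's signals and seed. By induction, if the signals are independent, then the two players' private data remain independent conditionally on the public history. Under legal strategies the two ranks are therefore conditionally independent and uniform, and Max moves with probability $\int_0^1M=r$. With no signals the ranks carry no information, and the clock game has the same $T$-round values as $\RT^r(\G)$.

\section{Cash Games}
\label{sec:cash}
In a poorman game, the quantity $(1-r)B_1-rB_2$ starts at $0$. It falls by $(1-r)\pi$ when Max pays a price $\pi$ and rises by $r\pi$ when Min does. In this section we study the game in which these changes are added to the payoff.

\begin{definition}({\bf Cash games})
For bids $b$ of Max and $c$ of Min with price $\pi$, let $\cash(b,c)=-(1-r)\pi$ if Max wins and $\cash(b,c)=r\pi$ if Min wins. The $T$-round {\em cash game} is played like $\G$, except that all nonnegative bids are allowed and the payoff is $\En_T+\sum_{t\le T}X_t$, where $X_t$ is the cash of round $t$. Its value $\Cash^r_T(\G,v)$ is the number, if there is one, that each player can guarantee in expectation up to an arbitrarily small error using bounded bids.
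\end{definition}

The payoff is discontinuous in the bids, so the existence of a value needs proof \cite{SW57}.

\subsection{Warm up: full information}
\label{sec:warmup}
Suppose that all signals are public. Let $H^+$ and $H^-$ be the values of the best and the worst edge that can be taken in the current round, and let Max bid $H^+-H^-$. If he wins, he gets at least $H^+-(1-r)(H^+-H^-)$. If he loses, he gets at least $H^-+r(H^+-H^-)$. Both numbers equal $rH^++(1-r)H^-$, and Min holds him to this number with the same bid. So under either pricing rule the cash values satisfy the recursion of the random-turn game.

With private signals, neither player may know which edge is best or by how much, and bids must be randomized to hide information. We will not find the optimal bids explicitly. It will be enough to show that they exist, up to a small error, and are bounded.

\subsection{Two finite games}
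\label{sec:finite}
We use the following constants, which depend only on $|V|$ and $r$:
\[
n=|V|^2,\qquad \theta=\frac{\min\{r,1-r\}}{16},\qquad \gamma_j=2\Big(\frac2\theta\Big)^{n-j}\ \ (0\le j\le n),\qquad K=\lceil 2\gamma_0+2\rceil .
\]
Fix $T$, and let $\delta$ be the reciprocal of a positive even integer. We define two versions of the cash game with finitely many bids. In both, Min bids from $\{0,2\delta,\ldots,K\}$. In $\Gamma$, Max bids from $\{\delta,3\delta,\ldots,K-\delta\}$. In $\bar\Gamma$, he may also bid $-\delta$ and $K+\delta$, with prices and cash given by the same formulas. There are no ties. Both games are finite and have perfect recall, so they have values and optimal behavior strategies.

We need the values of their continuations under arbitrary beliefs. Let $P$ be a nonnegative matrix supported on the pairs $(x_t,y_t)$ that have positive probability, and let $|P|$ be the sum of its entries. Consider the remainder of $\Gamma$ from some moment in round $t$, where $(x_t,y_t)$ is drawn from $P/|P|$ and the later signals follow their original conditional law given $(x_t,y_t)$. We multiply its value by $|P|$, with the convention that the result is $0$ for $P=0$, and denote it by
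\begin{itemize}
\item $F_t(v,P)$, if the token is on $v$ and the players are about to bid;
\item $W^1_t(v,P)$ or $W^2_t(v,P)$, if Max or Min, respectively, has won and paid and is about to move from $v$;
\item $H_t(e,P)$, if $e$ has been chosen and its weight is about to be collected.
\end{itemize}
We set $F_{T+1}=0$, and we use a bar for the same quantities in $\bar\Gamma$.

For nonnegative functions $f$ of $x_t$ and $g$ of $y_t$, let $fPg$ be the matrix with entries $f(x)P(x,y)g(y)$. A {\em rule} of Max is a finite family $(f_\alpha)$ of nonnegative functions of $x_t$ that sum to $1$. It chooses $\alpha$ with probability $f_\alpha(x_t)$. Rules $(g_\alpha)$ of Min are defined in the same way. Let $P^+$ be the matrix for round $t+1$ that results from appending the next pair of signals. Note that $(fPg)^+=fP^+g$.

The next lemma is standard \cite{MSZ15}. Its first part says that a player cannot gain from having his information announced.

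\begin{lemma}
\label{lem:rec}
Let $Z$ be any of the value functions above, viewed as a function of $P$. For all rules $(f_\alpha)$ of Max and $(g_\alpha)$ of Min,
\begin{equation}
\label{eq:split}
\sum_\alpha Z(f_\alpha P)\ \le\ Z(P)\ \le\ \sum_\alpha Z(Pg_\alpha).
\end{equation}
Moreover, let $e$ range over the edges leaving $v$, and let $i(b,c)$ be $1$ if $b>c$ and $2$ otherwise. Then
\begin{align*}
H_t(e,P)&=\sum_{x,y}P(x,y)\,w_t(e,x,y)+F_{t+1}(\hd(e),P^+),\\
W^1_t(v,P)&=\max_f\sum_eH_t(e,f_eP),\qquad W^2_t(v,P)=\min_g\sum_eH_t(e,Pg_e),\\
F_t(v,P)&=\max_f\min_g\sum_{b,c}\Big(W^{i(b,c)}_t(v,f_bPg_c)+\cash(b,c)\,|f_bPg_c|\Big),
\end{align*}
and in the last line the maximum and minimum may be exchanged. The same holds in $\bar\Gamma$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:split} is the value of the game in which $\alpha$ is first drawn according to $f$ and announced. Max can use his optimal strategy for that game in the original one, by drawing $\alpha$ himself. This gives the left inequality, and the right one is dual.

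The formula for $H_t$ is immediate. For $F_t$, fix a behavior strategy of Min, and let $g$ be its rule for the current bid. If Max uses the rule $f$, then after the bids $(b,c)$ the signals are distributed in proportion to $f_bPg_c$, and he can go on to secure the value of that continuation. So he has a reply that achieves $\min_g\max_f$ of the sum, and the value is at least this number. Dually, it is at most $\max_f\min_g$. Since $\max\min\le\min\max$, all three are equal. The extrema are attained because the values are continuous in $P$. The formulas for $W^1_t$ and $W^2_t$ follow in the same way, with only one player acting.
\end{proof}

\subsection{Bounding the strength of vertices}
\label{sec:strength}
Let the {\em period} of the graph be the greatest common divisor of its cycle lengths. The vertices split into that many cyclically ordered classes, and every edge leads from one class to the next. We call two vertices {\em aligned} if they are in the same class. Successors of aligned vertices are thus aligned. It is well known that from two aligned vertices $v,v'$ there are walks of equal length to a common vertex. Let $d(v,v')$ be the least such length. A shortest pair of walks does not repeat a pair of vertices, so $d(v,v')\le n$.

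\begin{lemma}
\label{lem:span}
For all $t$ and $P$ and all aligned $v,v'$, we have $F_t(v,P)-F_t(v',P)\le(\gamma_0-\gamma_{d(v,v')})\,|P|$.
\end{lemma}
\begin{proof}
We use backward induction on $t$. The claim is trivial when $t=T+1$ or $v=v'$. Assume $|P|=1$ and $d=d(v,v')\ge1$. Choose an edge $e$ leaving $v$ and an edge $e'$ leaving $v'$ with $d(\hd(e),\hd(e'))=d-1$. Put $\gamma=\gamma_{d-1}$ and $a=\gamma/8$. Note that $2\delta<a$ and $2a<K$.

We consider one round in two copies of the game. The first copy starts at $v$. There Min ignores her signals, bids $a$ or $2a$ according to a fair coin, and takes $e$ if she wins. The second copy starts at $v'$. There Max ignores his signals, bids $a$ or $2a$ according to another fair coin, and takes $e'$ if he wins. These bids are rounded to the nearest allowed ones, which changes them by at most $\delta$. In each copy the other player uses the rules that are best for him in the formulas of Lemma~\ref{lem:rec}.

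An {\em outcome} $\alpha$ of a round consists of the two bids and the edge $e_\alpha$ that is taken. Let $v_\alpha=\hd(e_\alpha)$, and let $X_\alpha$ be the cash. In the first copy the probability of $\alpha$ is a function $f_\alpha$ of $x_t$ alone. In the second copy the probability of $\alpha'$ is a function $g_{\alpha'}$ of $y_t$ alone. Since weights lie in $[0,1]$, Lemma~\ref{lem:rec} gives
\begin{align*}
F_t(v,P)&\le1+\sum_\alpha\big(F_{t+1}(v_\alpha,f_\alpha P^+)+X_\alpha|f_\alpha P|\big),\\
F_t(v',P)&\ge\sum_{\alpha'}\big(F_{t+1}(v_{\alpha'},P^+g_{\alpha'})+X_{\alpha'}|Pg_{\alpha'}|\big).
\end{align*}
The two copies now have different beliefs. We make the beliefs equal by announcing in each copy the outcome of the other. By \eqref{eq:split}, this moves both bounds in the direction that we need:
\[
F_{t+1}(v_\alpha,f_\alpha P^+)\le\sum_{\alpha'}F_{t+1}(v_\alpha,f_\alpha P^+g_{\alpha'}),\qquad
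F_{t+1}(v_{\alpha'},P^+g_{\alpha'})\ge\sum_{\alpha}F_{t+1}(v_{\alpha'},f_\alpha P^+g_{\alpha'}).
\]
The vertices $v_\alpha$ and $v_{\alpha'}$ are aligned, so the induction hypothesis applies to each matrix $f_\alpha P^+g_{\alpha'}$. We obtain
\begin{equation}
\label{eq:couple}
F_t(v,P)-F_t(v',P)\ \le\ 1+\gamma_0+\Ex\big[X_\alpha-X_{\alpha'}-\gamma\cdot\mathbf 1\{e_\alpha=e,\ e_{\alpha'}=e'\}\big].
\end{equation}
Here $(\alpha,\alpha')$ has probability $|f_\alpha Pg_{\alpha'}|$. That is, we draw $(x_t,y_t)$ from $P$ and then play the two rounds independently.

Condition on Max's bid in the first copy and Min's bid in the second. The two coins remain fair and independent. Say that a copy is {\em blocked} if the bid on which we conditioned exceeds both possible bids of the opponent. Let $\ell=2$ for first price and $\ell=\frac32$ for second price. In a blocked copy the blocking player always wins, and his expected payment is at least $\ell a-\delta$. In an unblocked copy the coin-tossing player wins with probability at least $\frac12$, and his expected payment is at most $(\ell-\frac12)a+\delta$. To see the last bound under first price, note that he pays at most his bid. Under second price, either he always wins and pays at most $a+\delta$, or he wins half of the time and then pays at most $2a+\delta$. All prices in $\Gamma$ are nonnegative, so the conditional expectations have the following upper bounds.
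\[
\begin{array}{c|cc}
 & \text{blocked} & \text{unblocked}\\ \hline
\phantom{-}X_\alpha\phantom{'} & -\ell(1-r)a+\delta & (\ell-\frac12)ra+\delta\\[2pt]
-X_{\alpha'} & -\ell ra+\delta & (\ell-\frac12)(1-r)a+\delta
\end{array}
\]
If at least one copy is blocked, the two bounds sum to at most $-\frac12\min\{r,1-r\}\,a+2\delta=-\theta\gamma+2\delta$. If neither is blocked, they sum to at most $\frac32a+2\delta=\frac3{16}\gamma+2\delta$, and the indicator in \eqref{eq:couple} equals $1$ with probability at least $\frac14$. In both cases the conditional expectation of the bracket in \eqref{eq:couple} is at most $-\theta\gamma+2\delta$. Finally, $\theta\gamma=2\gamma_d$ and $1+2\delta\le2\le\gamma_d$, so the right side of \eqref{eq:couple} is at most $\gamma_0-\gamma_d$.
\end{proof}

\begin{lemma}
\label{lem:strength}
For all $t$, $v$, and $P$, we have $0\le W^1_t(v,P)-W^2_t(v,P)\le K|P|$.
\end{lemma}
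\begin{proof}
Fix an edge $e_0$ leaving $v$. The successors of $v$ are aligned, so Lemma~\ref{lem:span} gives $|H_t(e,Q)-H_t(e_0,Q)|\le(1+\gamma_0)|Q|$ for every edge $e$ leaving $v$ and every $Q$. By \eqref{eq:split}, every rule $f$ satisfies
\[
\sum_eH_t(e,f_eP)\le\sum_eH_t(e_0,f_eP)+(1+\gamma_0)|P|\le H_t(e_0,P)+(1+\gamma_0)|P|.
\]
Max can also always choose $e_0$. Hence $0\le W^1_t(v,P)-H_t(e_0,P)\le(1+\gamma_0)|P|$. Dually, $0\le H_t(e_0,P)-W^2_t(v,P)\le(1+\gamma_0)|P|$, and we add the two bounds.
\end{proof}

\subsection{Determinacy of cash games}
Since winning a bidding is worth between $0$ and $K$, Max's two extra bids in $\bar\Gamma$ are of little use to him.

\begin{lemma}
\label{lem:two}
For all $t$, $v$, and $P$, we have $F_t(v,P)\le\bar F_t(v,P)\le F_t(v,P)+2\delta(T-t+1)|P|$.
\end{lemma}
\begin{proof}
The left inequality holds because Max has more options in $\bar\Gamma$. We prove the right one by backward induction. The induction hypothesis and Lemma~\ref{lem:rec} give $\bar W^i_t(v,Q)\le W^i_t(v,Q)+2\delta(T-t)|Q|$. It thus suffices to show that allowing the two extra bids in the formula for $F_t(v,P)$ increases it by at most $2\delta|P|$.

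Fix a rule $g$ of Min and a rule $f$ of Max that may use the extra bids. In each term of the sum, replace the bid $-\delta$ by $\delta$ and the bid $K+\delta$ by $K-\delta$, and keep the matrix $Q=f_bPg_c$. If the winner stays the same, the price changes by at most $2\delta$, so the term falls by at most $2\delta|Q|$. The winner changes in two cases, and in both we use Lemma~\ref{lem:strength}.
\begin{itemize}
\item For $(b,c)=(-\delta,0)$, the term was at most $W^2_t(v,Q)$. It becomes at least $W^1_t(v,Q)-\delta|Q|\ge W^2_t(v,Q)-\delta|Q|$.
\item For $(b,c)=(K+\delta,K)$, the term was at most $W^1_t(v,Q)-(1-r)K|Q|\le W^2_t(v,Q)+rK|Q|$. It becomes at least $W^2_t(v,Q)+r(K-\delta)|Q|$.
\end{itemize}
So the sum falls by at most $2\delta|P|$. Now merge $f_{-\delta}$ into $f_\delta$ and $f_{K+\delta}$ into $f_{K-\delta}$. By \eqref{eq:split} this does not decrease the sum, and the result is a rule of $\Gamma$.
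\end{proof}

We call Max the {\em inner player} of $\Gamma$ and Min the inner player of $\bar\Gamma$. The inner player's bids lie in $[0,K]$, they are spaced $2\delta$ apart, and the smallest is at most $\delta$. The opponent's bids are exactly the numbers at distance $\delta$ from one of them. In particular, all prices have absolute value at most $2K$.

The strategies that we construct from now on use only these properties of the bids. Exchanging the players, and replacing $w_t$ by $1-w_t$ and $r$ by $1-r$, preserves the form of poorman, cash, and clock games. So each construction for Max from $\Gamma$ has a {\em dual} for Min from $\bar\Gamma$.

\begin{lemma}
\label{lem:round}
Let $c\ge0$ be a real bid of Min, and fix the winner of a tie. There is a bid $\hat c$ of Min in $\Gamma$ such that for every bid $b$ of Max in $\Gamma$, the pairs $(b,c)$ and $(b,\hat c)$ have the same winner. If Max wins, the price of $(b,c)$ is at most that of $(b,\hat c)$ plus $\delta$. If Min wins, it is at least that of $(b,\hat c)$ minus $\delta$.
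\end{lemma}
\begin{proof}
The bids of Max that lose to $c$ form an initial segment of his bids. Let $\hat c$ be the bid of Min that separates this segment from the rest. If some bid of Max beats $c$, then $\hat c+\delta$ does, so $c\le\hat c+\delta$. If some bid of Max loses to $c$, then $\hat c-\delta$ does, so $c\ge\hat c-\delta$.
\end{proof}

\begin{theorem}
\label{thm:cash}
Every $T$-round cash game has a value $\Cash^r_T(\G,v)\in[0,T]$, which does not depend on the tie-breaking rule. Each player can guarantee it up to an arbitrarily small error with bids in $[0,K]$. The values of $\Gamma$ and $\bar\Gamma$ are within $3\delta T$ of it, and the cash values of aligned vertices differ by at most $\gamma_0$.
\end{theorem}
\begin{proof}
Let $F$ and $\bar F$ be the values of $\Gamma$ and $\bar\Gamma$ from $v$. In the cash game, Max follows an optimal strategy for $\Gamma$ and reads each bid $c$ of Min as $\hat c$. Any strategy of Min then acts as a strategy in $\Gamma$, in which she keeps her unrounded bids in private memory. By Lemma~\ref{lem:round}, Max guarantees $F-\delta T$. Dually, Min guarantees $\bar F+\delta T$. By Lemma~\ref{lem:two} these numbers differ by at most $4\delta T$. Since $\delta$ can be arbitrarily small, the value exists, and it lies in $[F-\delta T,\bar F+\delta T]$ for every $\delta$ and every tie-breaking rule. The bound for aligned vertices follows from Lemma~\ref{lem:span} as $\delta\to0$. Finally, a player who always bids $0$ never pays, so the value is in $[0,T]$.
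\end{proof}

\section{Poorman Games and Clock Games}
We now translate strategies of the finite games into poorman strategies and into clock strategies. In both translations Max maintains a simulated play of $\Gamma$ that has the same winners and moves as the real play. It remains to show that the simulated cash contributes little to his payoff.

\subsection{From cash to budgets}
Max bids in a unit that is proportional to his slush fund. The fund grows geometrically with the cash that he collects. It cannot exceed the total budget, so he cannot collect much.

\begin{lemma}
\label{lem:budget}
Let $0<\epsilon\le r$ and $0<\lambda\le\frac1{10K}$. Let $\sigma$ be a strategy of Max that uses the bids of $\Gamma$, for finitely or infinitely many rounds. Max has a strategy in the poorman game that maintains a simulated play with the same winners and moves as the real play, such that the following holds against every strategy of Min. The simulated play is distributed as a play of $\sigma$ against some strategy of Min with the bids of $\Gamma$. On every play and for every $T$, the simulated cash satisfies
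\[
\sum_{t\le T}X_t\ \le\ \frac{\ln(1/\epsilon)}\lambda+T\big(2\epsilon K+\delta+25K^2\lambda\big).
\]
\end{lemma}
\begin{proof}
Max keeps a number $m_t$, starting from $m_1=\epsilon$. In round $t$, if $\sigma$ bids $b$, he bids $\lambda m_tb$. He writes Min's real bid as $\lambda m_tc$ and records $(b,\hat c)$ in the simulated play, with $\hat c$ as in Lemma~\ref{lem:round}. If he wins he moves according to $\sigma$, and otherwise he records Min's move. He then sets
\[
Y_t=X_t-2\epsilon K-\delta,\qquad m_{t+1}=m_t(1+\lambda Y_t).
\]
Since $|Y_t|\le5K$, we have $|\lambda Y_t|\le\frac12$, so $m_t$ stays positive. Min can reconstruct the real public history, including $m_t$, from the simulated history and her own past choices. Her real strategy thus induces a strategy in the simulated game.

Let $\rho=r-\epsilon$. We show that Max maintains the following.

\smallskip
\noindent{\bf Invariant:} At the start of round $t$, the budgets satisfy $m_t\le(1-\rho)B_1-\rho B_2$.
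\smallskip

Initially the right side is $(1-\rho)r-\rho(1-r)=\epsilon$. If the invariant holds in round $t$, then Max's bid is at most $\lambda Km_t\le m_t\le B_1$, so he can afford it. Let $\pi$ be the simulated price. If Max wins, then by Lemma~\ref{lem:round} he pays at most $\lambda m_t(\pi+\delta)$, and the right side falls by at most
\[
\lambda m_t(1-\rho)(\pi+\delta)\le\lambda m_t\big((1-r)\pi+2\epsilon K+\delta\big)=-\lambda m_tY_t.
\]
If Min wins, she pays at least $\lambda m_t(\pi-\delta)$, and the right side rises by at least
\[
\lambda m_t\rho(\pi-\delta)\ge\lambda m_t\big(r\pi-2\epsilon K-\delta\big)=\lambda m_tY_t.
\]
In both cases the invariant holds in round $t+1$.

The invariant implies $m_{T+1}\le1$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get
\[
\ln(1/\epsilon)\ge\sum_{t\le T}\ln(1+\lambda Y_t)\ge\lambda\sum_{t\le T}Y_t-25K^2\lambda^2T,
\]
which rearranges to the claim.
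\end{proof}

\subsection{From cash to clocks}
\label{sec:clocks}
Here Max announces the rank of his bid in place of the bid. The functions in \eqref{eq:M} are chosen so that against a legal opponent the expected cash cancels, whatever the distribution of his bid.

\begin{lemma}
\label{lem:clock}
Suppose that the signals are independent, and let $F$ be the value of $\Gamma$. Max has a legal strategy in the clock game that guarantees $\Ex[\En_T]\ge F-\delta T$ against every legal strategy of Min.
\end{lemma}
\begin{proof}
Let $\sigma$ be an optimal behavior strategy in $\Gamma$. Consider a public history $h$ of $\Gamma$ that ends before round $t$ and is consistent with $\sigma$. Let $p_h$ be the law of $x_t$ obtained by weighting its prior law by the probability that $\sigma$ produces Max's actions in $h$. Let $\varphi_h(b)$ be the probability that $\sigma$ bids $b$ after $h$ when $x_t$ has law $p_h$, and call $b$ {\em active} if $\varphi_h(b)>0$. Divide $(0,1]$ into consecutive half-open intervals of lengths $\varphi_h(b)$, one for each active bid, in increasing order of the bids. Let $\beta_h(u)$ be the bid whose interval contains $u$. For $\omega\in(0,1]$, let $u_h(b,\omega)$ be the left end of the interval of $b$ plus $\omega\varphi_h(b)$.

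Max plays as follows when the simulated history is $h$. He draws $b$ according to $\sigma$, draws an independent uniform $\omega$, and announces $u_1=u_h(b,\omega)$. When he hears $u_2$, he sets $Y=M^{-1}(u_2)$, so that he moves exactly when $u_1>Y$. He then chooses a bid $c$ of Min in $\Gamma$ that lies above the active bids $b'$ with $u_h(b',\omega)\le Y$ and below the other active bids. He takes the smallest such $c$ under first price and the largest under second price. The winner of $(b,c)$ is the player who moves in the real round. Max records $(b,c)$, moves according to $\sigma$ if he has won, and records the move.

We check that this strategy is legal. The rank $u_1$ determines $b$ and $\omega$, so $h$ is a function of the real public history. The numbers $\omega$ are independent of the signals, and Min's actions depend only on the public history and on data that are independent of Max's. Hence, conditionally on the real public history, $x_t$ has law $p_h$. It follows that $b$ has law $\varphi_h$ and that $u_1$ is uniform.

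Fix a legal strategy of Min. The bid $c$ is a function of $h$, $\omega$, and $u_2$, and it does not depend on $b$. So the simulated play is distributed as a play of $\Gamma$ in which Min draws $\omega$ herself, runs her clock strategy to obtain $u_2$, bids $c$, and reconstructs $u_1$ once $b$ is announced. Therefore $\Ex[\En_T+\sum_tX_t]\ge F$, and it remains to prove $\Ex[X_t]\le\delta$.

Condition on the real public history before round $t$. Then $u_1$ is uniform, $Y$ has distribution function $M$ because Min's strategy is legal, and the two are independent. Also, $b=\beta_h(u_1)$.

Consider the first-price rule. If Max wins, the price is $\beta_h(u_1)$. If Min wins, the price is $c$, and $c-\delta$ is the largest active bid $b'$ with $u_h(b',\omega)\le Y$. Since $\beta_h$ is nondecreasing, $c\le\beta_h(Y)+\delta$. The conditional expectation of $X_t$ is thus at most
\[
\delta+\int_0^1\beta_h(u)\,\big(r\,u\,M'(u)-(1-r)M(u)\big)\,du .
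\]
The integrand vanishes for $M(u)=u^{(1-r)/r}$.

Consider the second-price rule. If Min wins, the price is $\beta_h(u_1)$. If Max wins, the price is $c$, and $c+\delta$ is the smallest active bid $b'$ with $u_h(b',\omega)>Y$. Hence $c\ge\beta_h(Y)-\delta$, and the conditional expectation of $X_t$ is at most
\[
\delta+\int_0^1\beta_h(u)\,\big(r(1-M(u))-(1-r)(1-u)M'(u)\big)\,du .
\]
The integrand vanishes for $M(u)=1-(1-u)^{r/(1-r)}$.
\end{proof}

\subsection{Combining the translations}

\begin{theorem}
\label{thm:main}
Consider a strongly-connected graph, a ratio $r\in(0,1)$, and either pricing rule. There is a constant $C$, depending only on $|V|$ and $r$, such that the following holds for every law of the signals, all weights in $[0,1]$, every initial vertex $v$, and every $T\ge2$.
\begin{enumerate}
\item Both $\val^-_T(\G,v,r)$ and $\val^+_T(\G,v,r)$ are within $C\sqrt{T\ln T}$ of $\Cash^r_T(\G,v)$.
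\item If the two players' signal sequences are independent, then the clock game has a value, and $\Clock^r_T(\G,v)=\Cash^r_T(\G,v)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Lemma~\ref{lem:budget} to an optimal strategy of $\Gamma$, with
\[
\delta=\frac1{2T},\qquad\epsilon=\frac rT,\qquad\lambda=\frac1{10K}\sqrt{\frac{\ln T}T}.
\]
By Theorem~\ref{thm:cash}, against every strategy of Min we have $\Ex[\En_T+\sum_tX_t]\ge\Cash^r_T(\G,v)-\frac32$. On every play,
\[
\sum_{t\le T}X_t\le10K\ln(T/r)\sqrt{T/\ln T}+2K+\tfrac12+\tfrac52K\sqrt{T\ln T}.
\]
Hence $\val^-_T\ge\Cash^r_T-C\sqrt{T\ln T}$ for a constant $C$ that depends only on $K$ and $r$. Dually, $\val^+_T\le\Cash^r_T+C\sqrt{T\ln T}$. The claim follows since $\val^-_T\le\val^+_T$.

For the second part, Lemma~\ref{lem:clock} and Theorem~\ref{thm:cash} show that Max guarantees $\Cash^r_T-4\delta T$ in the clock game. Dually, Min guarantees $\Cash^r_T+4\delta T$. The convention for $u_2=M(u_1)$ does not affect the duality, since this event has probability $0$ under legal strategies. Now let $\delta\to0$.
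\end{proof}

\begin{remark}{\bf Richman and taxman bidding.}
Suppose that a fraction $\tau\in[0,1]$ of each price goes to the loser, and put $r'=\frac{r+\tau(1-r)}{1+\tau}$, which is the bias found for full information in \cite{AHZ19}. Define $\rho'$ from $\rho$ in the same way, so that $0\le r'-\rho'\le\epsilon$. A price $\pi$ now changes $(1-\rho)B_1-\rho B_2$ by $-(1+\tau)(1-\rho')\pi$ if Max pays it and by $(1+\tau)\rho'\pi$ if Min does. If Max divides his unit of bidding by $1+\tau$, the proof of Lemma~\ref{lem:budget} applies to the cash game with parameter $r'$. So Theorem~\ref{thm:main} holds with $\Cash^{r'}_T$ and $\Clock^{r'}_T$, where $C$ may also depend on $\tau$. For Richman bidding, $r'=\frac12$.
\end{remark}

\section{Long-Run Values}
In this section the weight of a round does not depend on its number, and we let the horizon grow.

\subsection{Mean-payoff games with Markov signals}
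\label{sec:markov}
We say that $\G$ has {\em Markov signals} if $s^i_t=(k^i_t,\xi^i_t)$ for $i\in\{1,2\}$, where
\begin{itemize}
\item $(k^1_t)_t$ and $(k^2_t)_t$ are finite, irreducible, and aperiodic Markov chains;
\item the pairs $(\xi^1_t,\xi^2_t)$ are i.i.d., with an arbitrary joint law on a finite set;
\item these three processes are independent;
\end{itemize}
and the weight of edge $e$ in round $t$ has the form $w(e,s^1_t,s^2_t)$. Let $\G^*$ be the same game with both chains started from their stationary laws.

\begin{theorem}
\label{thm:markov}
A strongly-connected poorman game $\G$ with Markov signals has a mean-payoff value for every $r\in(0,1)$. There is a constant $C_1$, depending only on $|V|$, $r$, and the two chains, such that for all $L\ge1$ and $v\in V$,
\[
\big|\Cash^r_L(\G^*,v)-L\cdot\MP^r(\G)\big|\le C_1 .
\]
In particular, if $\xi^1_t$ and $\xi^2_t$ are independent, then $\MP^r(\G)=\lim_{L\to\infty}\Clock^r_L(\G^*,v)/L$.
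\end{theorem}
\begin{proof}
Fix $L$ and $v$, and write $A=\Cash^r_L(\G^*,v)$. Let $L'$ be the least multiple of the period with $L'\ge L$, so that $L'-L<|V|$. We describe an infinite-duration strategy $\sigma$ that uses the bids of $\Gamma$. To {\em idle} for a round means to make the smallest bid and, upon winning, an arbitrary move. The cash of such a round is at least $-\delta$. Max first idles until the token is aligned with $v$, which takes fewer than $|V|$ rounds. He then plays in blocks of $L'$ rounds, so that every block starts at a vertex aligned with $v$.

At the start of a block, Max privately starts a fictitious copy $\tilde k^1$ of his chain from the stationary law. It runs independently of $k^1$ until the two are in the same state, and from then on it equals $k^1$. For $L$ rounds he follows an optimal strategy for the $L$-round game $\Gamma$ of $\G^*$ from the current vertex, using $(\tilde k^1,\xi^1)$ as his signals. He idles for the rest of the block.

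For the analysis, couple a fictitious chain $\tilde k^2$ to $k^2$ in the same way. Fix a strategy of Min and condition on everything that happened before the block, including the private data. The fictitious signals $(\tilde k^1,\xi^1)$ and $(\tilde k^2,\xi^2)$ have the law of the signals of $\G^*$. The coupling can equally be generated in the opposite direction, by running $k^2$ from private randomness until it meets $\tilde k^2$ and then letting it follow $\tilde k^2$. So Min's behavior in the block is a strategy in the game with the fictitious signals. By Theorem~\ref{thm:cash}, the expected sum of the cash and the fictitious weights over the $L$ rounds is at least $A-\gamma_0-3\delta L$.

Two independent copies of a finite, irreducible, and aperiodic chain meet in bounded expected time. Thus the expected number of rounds in which the real and fictitious signals differ is at most a constant $C_0$ that depends only on the chains. Conditionally on the past, the expected sum of the cash and the real weights in a block is therefore at least $A-\gamma_0-C_0-3\delta L'$. These sums are bounded, so the strong law for martingale differences gives, almost surely,
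\[
\liminf_{T\to\infty}\frac1T\Big(\En_T+\sum_{t\le T}X_t\Big)\ \ge\ \frac{A-\gamma_0-C_0}{L'}-3\delta\ \ge\ \frac{A-C_1}L-3\delta .
\]
Here $C_1=\gamma_0+C_0+|V|$, and the last step uses $0\le A\le L$.

Now apply Lemma~\ref{lem:budget} to $\sigma$. On every play, $\limsup_T\frac1T\sum_{t\le T}X_t\le2\epsilon K+\delta+25K^2\lambda$. Given $\eta>0$, we choose $\delta$, $\epsilon$, and $\lambda$ small and obtain a poorman strategy that almost surely ensures $\liminf_T\En_T/T\ge(A-C_1)/L-\eta$. Dually, Min can almost surely ensure $\limsup_T\En_T/T\le(A+C_1)/L+\eta$.

Both strategies are available from every initial vertex, with the budgets $r$ and $1-r$. Playing Max's strategy for $(L,v)$ against Min's strategy for another pair $(L_2,v_2)$ shows that
\[
\frac{\Cash^r_L(\G^*,v)-C_1}L\le\frac{\Cash^r_{L_2}(\G^*,v_2)+C_1}{L_2}.
\]
Let $\mu$ be the supremum of the left side over $L$ and $v$. Then $|\Cash^r_L(\G^*,v)-L\mu|\le C_1$ for all $L$ and $v$. Taking $L$ large in the two strategies shows that $\mu$ is the mean-payoff value. The last statement follows from Theorem~\ref{thm:main}.
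\end{proof}

With no signals, Theorem~\ref{thm:markov} gives back the equality $\MP^r(\G)=\MP(\RT^r(\G))$ of \cite{AHI18}. For rational data, it also shows that $\MP^r(\G)$ can be computed to any precision. The value of the finite $L$-round game $\Gamma$ of $\G^*$, divided by $L$, is within $C_1/L+3\delta$ of it.

\subsection{Permanent secrets}
\label{sec:mz}
At the other extreme, private information is never renewed. Let $I$ and $J$ be finite sets. In the first round Max learns a secret $i\in I$ with law $p$, and Min learns an independent secret $j\in J$ with law $q$. There are no later signals, and edge $e$ always has weight $w(e,i,j)$. Let $\G_{p,q}$ be the game with no signals and with the averaged weights $w(e,p,q)=\sum_{i,j}p_iq_jw(e,i,j)$, and define
\[
U(p,q)=\MP(\RT^r(\G_{p,q})).
\]
This function is continuous, since changing every weight by at most $\eta$ changes a mean-payoff value by at most $\eta$.

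Write $\Cav_p$ for the least majorant that is concave in $p$, and $\Vex_q$ for the greatest minorant that is convex in $q$. Mertens and Zamir \cite{MZ71,MZ77} proved that for every continuous function $U$ on a product of two finite-dimensional simplices, there is a unique continuous function $\Phi$ with
\begin{equation}
\label{eq:mz}
\Phi=\Cav_p\min\{U,\Phi\}\qquad\text{and}\qquad\Phi=\Vex_q\max\{U,\Phi\}.
\end{equation}

\begin{theorem}
\label{thm:mz}
In a strongly-connected poorman game with permanent independent secrets and ratio $r\in(0,1)$, under either pricing rule, both $\val^-_T/T$ and $\val^+_T/T$ equal $\Phi(p,q)+O(T^{-1/3})$.
\end{theorem}
\begin{proof}
We show that for $\delta=\frac1{2T}$ the value of $\Gamma$ is at least $T\Phi(p,q)-O(T^{2/3})$. Together with the dual bound for $\bar\Gamma$ and Theorems~\ref{thm:cash} and~\ref{thm:main}, this proves the claim. Since $\Gamma$ has a value, it suffices to reply to a given behavior strategy of Min.

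Let $L=\lceil T^{1/3}\rceil$. Max plays $N=\lfloor T/L\rfloor$ blocks of $L$ rounds and idles in the remaining rounds. He uses his secret only in one private lottery at the start of each block. Let $\mathcal F_m$ consist of the public history and the outcomes of the lotteries before block $m$. Conditionally on $\mathcal F_m$ the secrets are independent. Let $p_m$ and $q_m$ be their conditional laws, which Max can compute because he knows Min's strategy.

By the first equation in \eqref{eq:mz} and Carath\'eodory's theorem, there is a finite convex combination $p_m=\sum_\alpha z_\alpha p^\alpha$ such that $\sum_\alpha z_\alpha\min\{U,\Phi\}(p^\alpha,q_m)=\Phi(p_m,q_m)$. When his secret is $i$, Max draws $\alpha$ with probability $z_\alpha p^\alpha(i)/p_m(i)$. The conditional law of his secret becomes $p_{m+1}=p^\alpha$, and
\[
\Ex\big[\min\{U,\Phi\}(p_{m+1},q_m)\big]=\Ex\big[\Phi(p_m,q_m)\big].
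\]
Given $\mathcal F_m$ and $\alpha$, the expectation of $q_{m+1}$ is $q_m$. By the second equation in \eqref{eq:mz}, $\Phi$ is convex in $q$. Hence $\Ex[\Phi(p_{m+1},q_{m+1})]\ge\Ex[\Phi(p_{m+1},q_m)]\ge\Ex[\Phi(p_m,q_m)]$, and it follows that $\Ex[U(p_{m+1},q_m)]\ge\Phi(p,q)$ for every $m$.

During block $m$, Max follows an optimal strategy for the $L$-round game $\Gamma$ of $\G_{p_{m+1},q_m}$. In that game Min's secret acts only as a random seed. We apply Theorem~\ref{thm:cash} and Theorem~\ref{thm:markov} with no signals, where $C_1$ does not depend on the weights. They show that the cash and the averaged weights of the block have a conditional expected sum of at least $L\cdot U(p_{m+1},q_m)-C_1-3\delta L$.

The edges of the block are determined by $\mathcal F_{m+1}$. Given $\mathcal F_{m+1}$, the true weight of such an edge $e$ has expectation $w(e,p_{m+1},q_{m+1})$, which differs from $w(e,p_{m+1},q_m)$ by at most $\|q_{m+1}-q_m\|_1$. The sequence $(q_m)$ is a martingale in the simplex, so $\sum_m\Ex\|q_{m+1}-q_m\|_2^2\le1$. By the Cauchy--Schwarz inequality, $\sum_{m\le N}\Ex\|q_{m+1}-q_m\|_1\le\sqrt{N|J|}$. Altogether, Max's expected payoff is at least
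\[
NL\,\Phi(p,q)-NC_1-3\delta T-L\sqrt{N|J|}\ =\ T\Phi(p,q)-O(T^{2/3}).\qedhere
\]
\end{proof}

\subsection{Returning to auctions for advertisements}
\label{sec:application}
We solve the game of Example~\ref{ex:intro}. It has one vertex and two loops, with weights $s^1_ts^2_t$ and $0$, where all the signals are independent fair bits. By Theorem~\ref{thm:markov}, it suffices to solve the clock game.

Let each player announce a uniform rank in $(\frac12,1]$ when his bit is $1$, and a uniform rank in $[0,\frac12]$ when it is $0$. This is legal. Upon winning, Max takes the first loop and Min takes the second.

Suppose that Min plays in this way. If Max has bit $1$ and rank $u$, the expected weight of the round is at most $\max\{M(u)-\frac12,0\}$, which is nondecreasing in $u$. Given the public history, his bit is fair and his rank must be uniform, so he cannot do better than to reserve the upper half of the ranks for bit $1$. Similarly, if Max plays as above, then the expected weight from his wins when Min has bit $1$ is nonincreasing in her rank, so she too cannot do better. Thus
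\[
\MP^r(\G)=\int_{1/2}^1\max\{M(u)-\tfrac12,\,0\}\,du .
\]
For $r=\frac13$, the first-price rule has $M(u)=u^2$ and gives $\frac{\sqrt2-1}6$. The second-price rule has $M(u)=1-\sqrt{1-u}$ and gives $\frac1{24}$. If both bits are public, then Section~\ref{sec:warmup} and Theorem~\ref{thm:markov} give $\frac r4=\frac1{12}$ under both rules. In this game the poorer player is hurt by the privacy of the bits, and he is hurt more under the second-price rule.

\section{Discussion}
The equivalence between strongly-connected poorman games and random-turn games separates into two steps. Budgets can be replaced by fixed rates, up to an error of $O(\sqrt{T\log T})$, for every law of the signals. Fixed rates can be replaced exactly by a race of clocks when the players' signals are independent. With full information only the winner of the race matters, which explains why the two pricing rules agree there.

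Our proofs use that the budgets and both bids are public, and that the play does not influence the signals. The last assumption excludes, for example, a winner who privately learns whether his advertisement was clicked. A single bidding may then buy information that matters for the rest of the game, so Lemma~\ref{lem:strength} would need further hypotheses. We have also not treated graphs that are not strongly connected.

Several questions remain within our model. We do not know a description of the cash value in terms of clocks when the signals are correlated. For permanent secrets we determined the limit of the $T$-round values, and we make no claim about the infinite-duration value, which can fail to exist even in repeated matrix games \cite{AM95}. Finally, our bound $K$ is exponential in $|V|^2$, and the complexity of approximating the value with Markov signals is open.

\end{document}
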